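# Optimal Correctness Bounds for Cluster-Based Personalized Search

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately authority scores can be recovered in the generative model of web search of [Achlioptas et al. 01], as adapted to clusters in [Lee and Borodin 09]. We give a local-cluster algorithm with an explicit error bound for every cluster and every page. Its relative error on the authority vector is a sum of three terms, and we prove that each term is unavoidable. For $m$ clusters and $k$ concepts, the required strength of the link signal drops from order $\sqrt m$ to order $\sqrt k$. In the requirement on the combined link and term matrix, a product of two condition numbers is replaced by $\sqrt{\log 2k}$.

## 1. Introduction

A personalized search engine must decide which groups of pages are authoritative on a query and how much the user cares about each group. Its evidence consists of link counts, term counts, and the query, all of which are noisy. A correctness theorem should say how strong this evidence has to be.

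The PSP algorithm of [Lee and Borodin 09] applies the hub-synthesis algorithm SP of [Achlioptas et al. 01] to clusters of pages. The correctness theorem for PSP [Lee and Borodin 09, Theorem 8.1] bounds the relative error of the ranking by $O(1)$. We replace this bound by an explicit rate, weaken the hypotheses, and prove a matching lower bound for the authority vector.

Let $\tau$ be the least nonzero singular value of the expected link matrix $W$, and let $\sigma$ be that of the expected link and term matrix $M$. Let $\kappa_W,\kappa_M$ be the two condition numbers, and let $n$ be the effective length of the query. The rate is

$$
\varepsilon=\underbrace{\kappa_W\kappa_M\sqrt{k/n}}_{\varepsilon_1}+\underbrace{\kappa_M\sqrt k/\tau}_{\varepsilon_2}+\underbrace{\sqrt m/\max(\sigma,\tau)}_{\varepsilon_3}. \tag{1.1}
$$

We prove three results.

- A new algorithm, Split PSP, recovers the authority vector with relative error $O(\varepsilon)$. We also bound the error in the personalized rank of each page, for any clustering and any generic page ranking.
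- No algorithm improves on (1.1) by more than a constant factor, over a wide range of all the parameters.
- For SP and PSP themselves, the condition numbers in the known hypotheses on $\sigma$ and $\tau$ can be replaced by their square roots.

| | $\tau$ | $\sigma$ |
|---|---|---|
| Earlier guarantee (Section 4.1) | $\omega(\kappa_M\sqrt m)$ | $\omega(\kappa_W\kappa_M\sqrt m)$ |
| PSP (Theorem 6.3) | $\omega(\sqrt{\kappa_M m})$ | $\omega(\sqrt{\kappa_W\kappa_M m})$ |
| Split PSP (Corollary 6.2) | $\omega(\kappa_M\sqrt k)$ | $\omega(\sqrt{m\log 2k})$ |

**Table 1.** Sufficient conditions for authority error $o(1)$, given bounded counts, $O(m)$ terms, and $n=\omega(k\kappa_W^2\kappa_M^2)$.

## 2. Motivation

Two natural situations fall outside the earlier theory.

- *Concepts of unequal popularity.* Suppose that counts are bounded, there are $O(m)$ terms, $k$ is constant, and $\kappa_W=\kappa_M=m^{1/5}$. The earlier guarantee needs $\sigma=\omega(m^{9/10})$, which is impossible because $\kappa_M\sigma=O(m)$. We need $\sigma=\omega(m^{1/2})$.
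- *Plentiful text and scarce links.* PSP denoises the link matrix on its own, and its analysis needs $\tau$ to exceed $\sqrt m$. However, the text can reveal the $2k$-dimensional space containing the hub and authority vectors. The links then have to be estimated only within that space.

## 3. Preliminaries

We write $\|\cdot\|$ for the Euclidean and operator norms, $X^+$ for the pseudoinverse, and $\lesssim$ for inequality up to an absolute constant. For a random vector $X$ and an event $\mathcal G$, put $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$ and $\|X\|_{\mathcal G}=\|\mathbf 1_{\mathcal G}X\|_{L^2}$.

### 3.1. The Generative Model

We use the model of [Lee and Borodin 09]. There are $m$ clusters, $l$ terms, and $k$ concepts, and we set $N=m+l$. Unknown nonnegative matrices $H,A\in\mathbb R^{m\times k}$ and $S_H,S_A\in\mathbb R^{l\times k}$, together with an unknown nonzero topic $v\ge0$, define

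$$
W=HA^T,\qquad S=HS_H^T+AS_A^T,\qquad M=[W^T\mid S],\qquad q=S_Hv .
$$

We observe link counts $\overline W$, term counts $\overline S$, and a query $\overline q$, with means $W,S,q$. All entries are independent, and each differs from its mean by at most 1. (Another constant bound would change only the constants below.) The variances are unknown and may be unequal. Put $\overline M=[\overline W^T\mid\overline S]$ and $E=\overline M-M$.

We are also given generic page ranks $R\ge0$, a preference vector $p\ge0$ over terms, and the page-cluster incidence matrix $Z$. Let $\mathrm{CS}(x)$ be the set of clusters containing page $x$. The correct authority vector, cluster preferences, and personalized ranking are

$$
a=Av,\qquad P=Sp,\qquad V=Da,\quad\text{where } D=\operatorname{diag}(R)Z\operatorname{diag}(P).
$$

Set $\sigma=\sigma_{2k}(M)$, $\tau=\sigma_k(W)$, $\kappa_M=\|M\|/\sigma$, and $\kappa_W=\|W\|/\tau$. As in the earlier work, $M$ has rank $2k$. Let $M=U\Sigma Y^T$ be its thin SVD.

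**Definition 3.1.** The *effective length* of the query is $n=\min\{l,\ \|q\|^2/\max_i\operatorname{Var}\overline q_i\}$.

For a 0/1 query we have $n\ge\|q\|^2$. If moreover $q$ is constant on its support, then $n$ is at least the expected number of query terms.

**Definition 3.2.** The *leverage* of cluster $j$ is $\lambda_j=\|U^Te_j\|^2$, and its *weight* is $w_j=(1/m+\lambda_j/(2k))^{1/2}$. We write $\lambda$ for the largest squared norm of a row of $U$ or $Y$.

Note that $\|w\|^2=2$, and that $kw_j^2\le\lambda$ because $\lambda\ge 2k/m$. If the entries of $M$ lie in $[0,1]$, then its rows and columns have norm at most $\sqrt N$, so

$$
\lambda\le N/\sigma^2. \tag{3.1}
$$

### 3.2. Standard Tools

**(F1)** There is an absolute constant $C_1\ge1$ with the following property. A matrix with at most $d$ rows, at most $d$ columns, and independent centered entries in $[-1,1]$ has norm above $C_1\sqrt d$ with probability at most $e^{-d}$ [Vershynin 18, Theorem 4.4.5]. We fix $\eta=C_1\sqrt N$ and $C_0=300C_1$.

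**(F2)** Suppose that a sum of independent positive semidefinite $r\times r$ matrices, each of norm at most $\lambda$, has mean $\mu I$. Then its least eigenvalue is below $\mu/2$ with probability at most $re^{-\mu/(8\lambda)}$ [Tropp 12].

**(F3)** If $X$ has independent coordinates and $X^{i}$ is obtained by resampling coordinate $i$, then $\operatorname{Var}f(X)\le\frac12\sum_i\mathbb E(f(X)-f(X^i))^2$. This is the Efron–Stein inequality [Boucheron et al. 13, Theorem 3.1].

**(F4)** Let $X$ have rank $r$ and let $\|\overline X-X\|\le\gamma$. Let $\Pi$ project onto the orthogonal complement of the $r$ leading left singular vectors of $\overline X$. Weyl's inequality gives $\|\Pi\overline X\|\le\gamma$, so $\|\Pi X\|\le2\gamma$. Hence $\|\Pi x\|\le2\gamma\|x\|/\sigma_r(X)$ for every $x$ in the column space of $X$. The same holds on the right.

## 4. Previous Algorithms

### 4.1. SP and PSP

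Both algorithms synthesize a hub $(\overline M_{2k}^{\,+})^T(0,\overline q)$ and follow its links. Here a subscript denotes SVD truncation to that rank. The resulting authority vector is

$$
a_{\mathrm{PSP}}=\overline W_k^T(\overline M_{2k}^{\,+})^T(0,\overline q). \tag{4.1}
$$

Theorem 8.1 of [Lee and Borodin 09] assumes a query with $\omega(k\kappa_W^2\kappa_M^2)$ terms and the first row of Table 1, each with a further factor $\sigma_1(Z)/\sigma_k(Z)$. It also assumes $l=O(m)$ and $m=O(k)$. Taken literally these hypotheses conflict, since a query has at most $l=O(k)$ terms.

We therefore compare against a stronger statement, in which $m=O(k)$ and the factor involving $Z$ are dropped and the authority error is $o(1)$. This is the form of the guarantee for SP in [Achlioptas et al. 01]. The proof in [Lee and Borodin 09] uses the number of query terms as a lower bound on $\|q\|^2$ (see Claim 11.12 there), and we read the hypothesis in that way. Our hypothesis on $n$ is then weaker.

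### 4.2. Other Low-Rank Methods

Formula (4.1) is an instance of principal component regression with noisy covariates. The out-of-sample bounds for that method in [Agarwal et al. 20] contain a second-order term in the norm of the noise, as does our Theorem 6.3. Split PSP removes that term.

The related problem of completing a missing block is solved entrywise in [Yan and Wainwright 24], with exact constants, for i.i.d. Gaussian noise and under incoherence of the predicted row and column. Counts and short queries have very unequal variances, and such noise biases empirical eigenvectors [Liu et al. 26].

Our algorithm draws on several known ideas. The matrix (5.1) below is the core of the generalized Nyström approximation [Clarkson and Woodruff 09, Nakatsukasa 20]. Random splitting to make a projection independent of the noise appears in [McSherry 01] and [Vu 18], and in split-sample instrumental variables [Angrist and Krueger 95]. Projections that are merely correlated with the signal are used in [Choi et al. 23]. The small bias caused by independent, nonsymmetric noise is exploited in [Chen et al. 21]. Our main technical step is Claim 9.3, whose bound involves no dimension, rank, or condition number.

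## 5. Our Local-Cluster Algorithm

Split PSP builds five substitutes for $M^+$ from disjoint parts of the data.

**Preprocessing Step.**

1. Let $r$ be the number of singular values of $\overline M$ that exceed $\eta$.
2. Give each cluster and each term an independent uniform label from $\{1,1',\dots,5,5'\}$. Labels $s$ and $s'$ together form *class* $s$. A cluster indexes both a row and a column of $\overline M$, and has the same label in both roles. Let $I_s,I_{s'}$ be the sets of rows with labels $s,s'$, and let $J_s,J_{s'}$ be the corresponding sets of columns.
3. For $s=1,\dots,5$, let $\Phi_s$ hold the $r$ leading left singular vectors of $\overline M[I_s,J_{s'}]$. Let $\Psi_s$ hold the $r$ leading right singular vectors of $\overline M[I_{s'},J_s]$. Pad them with zeros to $m$ and $N$ rows respectively, and set
$$
G_s=\Psi_s(\Phi_s^T\overline M\Psi_s)^{-1}\Phi_s^T. \tag{5.1}
$$
If this is undefined, set $G_s=0$.

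**Query Step.** Compute the hub $\hat u=G_1^T(0,\overline q)$. For a cluster $j$ of class $i$, let $s$ be the least class outside $\{1,i\}$, and set

$$
\hat a_j=e_j^T\overline MG_s\overline M(\hat u,0).
$$

For each class $c$, let $p^c$ be the restriction of $p$ to the terms of class $c$, and let $t=t(i,c)$ be the least class outside $\{1,i,s,c\}$. Set

$$
\hat P_j^c=e_j^T\overline MG_t\overline M(0,p^c),\qquad \hat P_j=\sum_{c=1}^5\hat P_j^c .
$$

**Final Ranking.** Page $x$ receives the rank $\hat V_x=R_x\sum_{j\in\mathrm{CS}(x)}\hat P_j\hat a_j$.

This is a linear local-cluster algorithm. If the matrices $\overline MG_s\overline M$ are stored in factored form, the query step takes $O(rN)$ operations.

## 6. The Correctness of the Split PSP Algorithm

**Theorem 6.1.** *Let $0<\delta<1$, and suppose that*

1. *$n\ge k$;*
2. *$\sigma\ge C_0\sqrt N$;*
3. *$\lambda\le1/(80\log(40k/\delta))$.*

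*There are an absolute constant $C$ and an event $\mathcal G$ of probability at least $1-\delta-e^{-N}$ for which the following holds. With $\varepsilon$ as in (1.1), put*

$$
\alpha_j=C\varepsilon w_j\|a\|,\qquad \beta_j=C\big(\|P\|/\sigma+\sqrt k\,w_j\|p\|\big).
$$

*Then every cluster $j$ and every page $x$ satisfy*

$$
\|\hat a_j-a_j\|_{\mathcal G}\le\alpha_j,\qquad
\|\hat V_x-V_x\|_{\mathcal G}\le R_x\sum_{j\in\mathrm{CS}(x)}(P_j\alpha_j+a_j\beta_j+\alpha_j\beta_j).
$$

*In particular, $\|\hat a-a\|_{\mathcal G}\le\sqrt2\,C\varepsilon\|a\|$.*

We defer the proof to Section 9. To state a relative bound for the whole ranking, suppose that $V\neq0$ and define $\Lambda=\|Dw\|\,\|a\|/\|Da\|$. This is at most $\sqrt2\,\sigma_1(D)/\sigma_m(D)$. It is also at most $\max_jw_j\|a\|/a_j$, whatever $R$, $Z$, and $P$ may be.

**Corollary 6.2.** *Suppose that the entries of $M$ lie in $[0,1]$ and that*

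$$
n=\omega(k\kappa_W^2\kappa_M^2),\qquad\tau=\omega(\kappa_M\sqrt k),\qquad\sigma=\omega(\sqrt{N\log 2k}).
$$

*Then $\|\hat a-a\|/\|a\|\to0$ in probability. If also $\Lambda=O(1)$ and $\max_jP_j+\|p\|=O(\min_jP_j)$, then $\|\hat V-V\|/\|V\|\to0$ in probability.*

*Proof.* We have $\varepsilon\to0$ and $N\to\infty$, and by (3.1) we may let $\delta\to0$. Put $\zeta=\max_j\beta_j/P_j$. The vector of page bounds in Theorem 6.1 is entrywise at most $(1+\zeta)D\alpha+\zeta Da$, so

$$
\|\hat V-V\|_{\mathcal G}/\|V\|\le C\Lambda\varepsilon(1+\zeta)+\zeta .
$$

The last hypothesis gives $\zeta=O(\sqrt m/\sigma+\sqrt\lambda)=o(1)$. Markov's inequality finishes the proof. □

The $O(1)$ bound of [Lee and Borodin 09] likewise absorbs ratios involving $R$, $P$, and $p$, which appear in its proof.

Our next theorem concerns the unmodified algorithm and has no hypothesis on $\lambda$. It too is proved in Section 9.

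**Theorem 6.3.** *If $n\ge k$, $\sigma\ge C_0\sqrt N$, and $\tau\ge C_0\sqrt m$, then on an event $\mathcal G$ of probability at least $1-2e^{-m}$,*

$$
\frac{\|a_{\mathrm{PSP}}-a\|_{\mathcal G}}{\|a\|}\lesssim\varepsilon_1+\varepsilon_2+\frac{\sqrt m}\tau+\frac{\kappa_Mm}{\tau^2}+\frac{\kappa_W\kappa_MN}{\sigma^2}.
$$

When $l=O(m)$ we have $n=O(\tau^2)$, so $\varepsilon_2=O(\varepsilon_1)$. This gives the second row of Table 1, which covers every instance covered by the first.

## 7. Optimality Considerations

Fix positive integers $k,m,l,b$ and numbers $n_0,\sigma_0,\tau_0,K_W,K_M$. Let $\mathcal F$ be the set of instances with nonnegative integer counts, a 0/1 query, and

$$
\lambda\le1/b,\quad n\ge n_0,\quad\sigma\ge\sigma_0,\quad\tau\ge\tau_0,\quad\kappa_W\le K_W,\quad\kappa_M\le K_M .
$$

Let $\varepsilon_0$ be the value of (1.1) at these bounds. If $b=\lceil80\log(40k/\delta)\rceil$, $n_0\ge k$, and $\sigma_0\ge C_0\sqrt N$, then Theorem 6.1 gives error $O(\varepsilon_0)$ throughout $\mathcal F$.

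**Theorem 7.1.** *There are absolute constants $C_2,c_2>0$ with the following property. Suppose that*

$$
k\ge2,\quad m,l\ge C_2kb,\quad k\le n_0\le l/C_2,\quad K_W,K_M\ge C_2,\quad\sigma_0\ge\sqrt{bm},\quad\tau_0\ge2b\sqrt k .
$$

*For every estimator $\hat a$ based on $\overline W,\overline S,\overline q$, some instance in $\mathcal F$ has $\|\hat a-a\|\ge c_2\min(1,\varepsilon_0)\|a\|$ with probability at least $1/7$.*

*Proof.* We use Assouad's method [Tsybakov 09, Chapter 2]. Consider instances indexed by $\theta\in\{0,1\}^d$ such that neighboring instances have Kullback–Leibler divergence at most $1/2$ in one direction. Suppose that $\|a(\theta)\|\le B$ and

$$
\|a(\theta)-a(\theta')\|^2\ge\Delta^2\operatorname{Ham}(\theta,\theta')/d .
$$

By Pinsker's inequality, neighbors are within total variation distance $1/2$. For uniform $\theta$, any estimate therefore errs on each bit with probability at least $1/4$, and so errs on at least $d/8$ bits with probability at least $1/7$. Apply this to the $\theta'$ for which $a(\theta')$ is nearest to $\hat a$. We obtain $\|\hat a-a(\theta)\|\ge\Delta/6$ with probability at least $1/7$. It thus suffices to give, for each term of $\varepsilon_0$, a family in which $\Delta/B$ is at least a constant times the minimum of that term and 1.

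*Common notation.* Every observation is its mean rounded at random to an adjacent integer, without bias. The divergence of $\mathrm{Ber}(\pi')$ from $\mathrm{Ber}(\pi)$ is at most $(\pi'-\pi)^2/(\pi(1-\pi))$.

Let $g_1,\dots,g_k,h_1,\dots,h_k$ be the unit-norm indicators of disjoint sets of $2b$ clusters. Choose disjoint sets of terms $T_2,\dots,T_k$ of size $\lfloor l/(4k)\rfloor$, and a further set $T_1$ that is $k$ times as large. Let $s_1$ be the unit-norm indicator of $T=\bigcup_cT_c$, and let $s_c$ be that of $T_c$ for $c\ge2$. Let $t_1,\dots,t_k$ be unit-norm indicators of further disjoint sets of $2b$ terms. Since $s_1^Ts_c=(2k-1)^{-1/2}$, the singular values of $[s_1,\dots,s_k,t_1,\dots,t_k]$ lie in $[1/2,2]$.

Choose $x$ so that $xs_1$ equals $\pi=2n_0/|T|\le1/4$ on $T$. Every query with $xs_1\le q\le2xs_1$ has $n\ge n_0$.

Put $\rho=72/K_M\le1/8$. In the first two families, $\theta=(\theta_2,\dots,\theta_k)$, sums run over $c\ge2$, and

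$$
s_\theta=\gamma\sum\theta_cs_c,\qquad v=(x/L)(\rho,\gamma\theta).
$$

In both we will have $\gamma\sqrt{2k}\le1$, so that $s_\theta\le s_1$. The matrix $W$ will not depend on $L$, and the $2k$ singular values of $S$ will lie in $[L/6,6L/\rho]$. For large $L$ this gives $\sigma\ge\sigma_0$ and $\kappa_M\le72/\rho=K_M$. Every nonzero row or column of $M$ will occur at least $b$ times, which gives $\lambda\le1/b$.

*The first term.* Take $\gamma=\frac13\min\{n_0^{-1/2},\rho/(K_W\sqrt k)\}$ and

$$
H=[h_1,\dots,h_k],\quad A=\tau_0[g_1,K_Wg_2,\dots,K_Wg_k],\quad S_H=L[s_1/\rho,s_2,\dots,s_k].
$$

Let column $c$ of $S_A$ be $Lt_c/\|Ae_c\|$. Then $\tau=\tau_0$, $\kappa_W=K_W$, and the singular values of $S$ lie in $[L/2,2L/\rho]$.

Among the observed means, only $q=x(s_1+s_\theta)$ depends on $\theta$. Neighbors have divergence at most $2x^2\gamma^2/\pi=4n_0\gamma^2<1/2$. Since $a$ is a fixed multiple of $\rho g_1+K_W\gamma\sum\theta_cg_c$, we get $\Delta/B\gtrsim\min\{1,K_WK_M\sqrt{k/n_0}\}$.

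*The second term.* Obtain $y$ from $g_1$ by negating half of its nonzero entries. Take $\mu=b/(2\tau_0)$ and $\gamma=\min\{1/(6\tau_0),\rho/\sqrt k\}$. Define

$$
He_1=g_1+\rho y,\qquad He_c=h_c+\mu g_1+\gamma\theta_cy\ \ (c\ge2),\qquad A=2\tau_0[g_1,\dots,g_k],
$$

$$
S_H=L\Big[\frac{s_1-s_\theta}\rho,s_2,\dots,s_k\Big],\qquad S_A=\frac L{2\tau_0}\Big[\frac{t_1+s_\theta}\rho,t_2,\dots,t_k\Big].
$$

These matrices are nonnegative, because $\gamma\le\mu$ and $s_\theta\le s_1$. The matrix $H$ is within $\rho+(\mu+\gamma)\sqrt k\le1/2$ of $[g_1,h_2,\dots,h_k]$, so $\tau\ge\tau_0$ and $\kappa_W\le3$. Expanding gives $q=xs_1$ and

$$
S/L=ys_1^T+\sum(h_cs_c^T+g_ct_c^T)+\rho^{-1}g_1\Big(t_1+s_1+\rho\mu\sum s_c\Big)^T .
$$

Neither depends on $\theta$. The left vectors in this expression are orthonormal. The right vectors arise from $[s_1,\dots,t_k]$ by a shear which, like its inverse, has norm at most 3. Hence the singular values of $S$ lie in $[L/6,6L/\rho]$.

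Switching $\theta_c$ from 0 to 1 changes $4b^2$ entries of $W$ from $1/2$ to $1/2\pm\tau_0\gamma/b$. The divergence is at most $16\tau_0^2\gamma^2<1/2$. Since $a$ is a fixed multiple of $\rho g_1+\gamma\sum\theta_cg_c$, we get $\Delta/B\gtrsim\min\{1,K_M\sqrt k/\tau_0\}$.

*The third term.* Index $\theta$ by a set $J$ of $d=\lfloor m/2\rfloor$ unused clusters, and let $L_0=\max(\sigma_0,\tau_0)$. Since $\sqrt{2bd}\le L_0$, there is $L\in[2L_0,3L_0]$ for which $\mu=L/\sqrt{2bd}$ is half an odd integer. Take $\gamma=\sqrt d/(4L)\le1/4$ and $g_\theta=d^{-1/2}\sum_{j\in J}(1+\gamma\theta_j)e_j$. Set $v=(x/L)e_1$ and

$$
H=[h_1,\dots,h_k],\quad A=L[g_\theta,g_2,\dots,g_k],\quad S_H=L[s_1,\dots,s_k],\quad S_A=[t_1,\dots,t_k].
$$

The nonzero singular values of $W$ lie in $[L,2L]$, and those of $S$ lie in $[L/2,4L]$. Clusters in $J$ have leverage at most $4/d\le1/b$. All other nonzero rows of $M$, and all nonzero columns, occur at least $b$ times. So these instances belong to $\mathcal F$.

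Switching $\theta_j$ changes $4b$ means from $\mu$ to $\mu+1/(4\sqrt{2b})$, so the divergence is at most $1/2$. Since $a=xg_\theta$, we get $\Delta/B\ge\gamma/2\gtrsim\sqrt m/L_0$. □

## 8. Conclusion

In the range of Theorem 7.1, and under the hypotheses of Theorem 6.1, the expression (1.1) is the optimal relative error for cluster authorities up to a constant factor. Its three terms measure the uncertainty in the query, in the links between concepts, and in the individual clusters.

Some questions remain. Our lower bound concerns the authority vector rather than the preference term, and its instances may have large counts. We have not shown that the logarithm in hypothesis 3 is necessary, nor that $\sigma\gtrsim\sqrt l$ is necessary when $l$ is much larger than $m$.

## 9. Appendix: Proofs of Theorems 6.1 and 6.3

We first bound $\|a\|$ from below and then bound the errors from above.

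**Lower Bound.** The vector $u$ in the next claim is the synthesized hub of [Achlioptas et al. 01].

**Claim 9.1.** *The column space of $M$ contains those of $W$ and $W^T$. It also contains a vector $u$ with $M^Tu=(0,q)$, $W^Tu=a$, and*

$$
\|u\|\le\|q\|/\sigma\le\kappa_M\|a\|/\tau .
$$

*Proof.* The columns of $M$ are combinations of the $2k$ columns of $[A\mid H]$. Since $M$ has rank $2k$, the latter form a basis of its column space. Choose $u$ in this space with $A^Tu=0$ and $H^Tu=v$. This gives both identities and the first inequality.

Let $u_H$ be the projection of $u$ onto the column space of $H$, which is that of $W$. Then $\|a\|=\|W^Tu_H\|\ge\tau\|u_H\|$. Also $q=S_HH^Tu_H$, and $0\le HS_H^T\le S$ entrywise. Therefore $\|q\|\le\|S\|\|u_H\|\le\kappa_M\sigma\|u_H\|$. □

Put $\xi=(0,\overline q-q)$ and $\nu=\|q\|/\sqrt n$. Each coordinate of $\xi$ has variance at most $\nu^2$. Since $n\le l\le\sigma^2$, we have $\|u\|\le\nu$.

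**Upper Bound for Split PSP.** Call a labeling *balanced* if, for each of the ten labels, the rows of $U$ with that label form a matrix with $\sigma_{2k}\ge1/\sqrt{20}$, and so do the rows of $Y$.

**Claim 9.2.** *The labeling is balanced with probability at least $1-\delta$.*

*Proof.* Apply (F2) with $\mu=1/10$ to the twenty Gram matrices. The failure probability is at most $40ke^{-1/(80\lambda)}\le\delta$. □

Let $\mathcal G$ be the event that the labeling is balanced and $\|E\|\le\eta$. By (F1) it has the required probability. On $\mathcal G$, Weyl's inequality gives $r=2k$. We may therefore analyze the algorithm with $r=2k$ imposed and a balanced labeling fixed.

*Block* $(s,t)$ means the rows of class $s$ and the columns of class $t$. Distinct blocks of $E$ are independent. Let $\chi_s$ be the indicator that $E[I_s,J_{s'}]$, $E[I_{s'},J_s]$, and $E[I_s,J_s]$ all have norm at most $\eta$. Both $G_s$ and $\chi_s$ depend only on block $(s,s)$, and $\chi_s=1$ on $\mathcal G$.

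**Claim 9.3.** *If $\chi_s=1$, then $\|G_s\|_F\lesssim\sqrt k/\sigma$ and $\|G_sM\|,\|MG_s\|\le12$. Moreover, for fixed $x\in\mathbb R^m$ and $y\in\mathbb R^N$,*

$$
\|\chi_s\,x^T(MG_sM-M)y\|_{L^2}\lesssim\|U^Tx\|\,\|Y^Ty\| .
$$

*Proof.* We omit the subscript $s$ on $G,\Phi,\Psi,\chi$. Condition on $E[I_s,J_{s'}]$ and $E[I_{s'},J_s]$, both of norm at most $\eta$. This fixes $\Phi$ and $\Psi$.

By balance, $\sigma_{2k}(M[I_s,J_{s'}])\ge\sigma/20$. Since $40\eta/\sigma\le1/2$, (F4) gives

$$
\|\Phi^TUz\|^2\ge\tfrac34\cdot\tfrac1{20}\|z\|^2\ge\tfrac1{36}\|z\|^2\quad\text{for all }z.
$$

The same holds for $\Psi^TY$. Thus $\Phi_*=\Phi(U^T\Phi)^{-1}$ and $\Psi_*=\Psi(Y^T\Psi)^{-1}$ have norm at most 6, and $U^T\Phi_*=Y^T\Psi_*=I$.

Let $X$ be $E[I_s,J_s]$ padded with zeros, and let $F=\Phi_*^TX\Psi_*$. Call $X$ *good* if $\|X\|\le\eta$. For good $X$ we have $\|F\|\le36\eta\le\sigma/2$, and

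$$
G=\Psi_*(\Sigma+F)^{-1}\Phi_*^T,\qquad MGM=U\Sigma(\Sigma+F)^{-1}\Sigma Y^T .
$$

Both $(\Sigma+F)^{-1}\Sigma$ and $\Sigma(\Sigma+F)^{-1}$ have norm at most 2. Also $G$ has rank $2k$ and norm at most $72/\sigma\le1/4$. This proves the deterministic assertions.

For the last assertion we may assume that $x_0=U^Tx$ and $y_0=Y^Ty$ are unit vectors. For good $X$, define

$$
f(X)=x^T(MGM-M)y,\quad\varphi(X)=\Phi_*(\Sigma+F)^{-T}\Sigma x_0,\quad\psi(X)=\Psi_*(\Sigma+F)^{-1}\Sigma y_0 .
$$

Set all three to zero for other $X$. Then $\|\varphi\|,\|\psi\|\le12$. If $X$ and $X'$ are both good, the resolvent identity gives

$$
f(X)-f(X')=-\varphi(X)^T(X-X')\psi(X'),\qquad\psi(X)-\psi(X')=-G(X)(X-X')\psi(X'). \tag{9.1}
$$

Apply the first identity to the pair $(0,X)$ and use $f(0)=0$. We obtain, for every $X$,

$$
f(X)=-\varphi(0)^TX\psi(X),\qquad |f(X)|\lesssim\eta. \tag{9.2}
$$

Let $X^{ij}$ be $X$ with entry $(i,j)$ resampled, and suppose that both matrices are good. By (9.1),

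$$
|\psi_j(X)-\psi_j(X^{ij})|\le2|G_{ji}(X)|\,|\psi_j(X^{ij})|\le\tfrac12|\psi_j(X^{ij})| .
$$

Hence $|\psi_j(X^{ij})|\le2|\psi_j(X)|$, and so

$$
|f(X)-f(X^{ij})|\le4|\varphi_i(X)\psi_j(X)|,\qquad|\psi_j(X)-\psi_j(X^{ij})|\le4|G_{ji}(X)\psi_j(X)|. \tag{9.3}
$$

The probability that one of the two matrices is not good is at most $2e^{-N}$. Thus (F3), (9.2), and (9.3) give

$$
\operatorname{Var}f\lesssim\mathbb E\big[\|\varphi\|^2\|\psi\|^2\big]+N^2\eta^2e^{-N}\lesssim1 .
$$

It remains to bound the mean. The entry $X_{ij}$ is centered and independent of $X^{ij}$. By (9.2), (9.3), and the Cauchy–Schwarz inequality,

$$
\begin{aligned}
|\mathbb Ef|&=\Big|\sum_{i,j}\varphi_i(0)\,\mathbb E\big[X_{ij}\big(\psi_j(X)-\psi_j(X^{ij})\big)\big]\Big|\\
&\lesssim\mathbb E\Big[\chi\sum_{i,j}|\varphi_i(0)\,G_{ji}\,\psi_j(X)|\Big]+N^2e^{-N}\\
&\lesssim\mathbb E\big[\chi\|G\|_F\big]+1\ \lesssim\ \sqrt k/\sigma+1\ \lesssim\ 1 .\qquad\square
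\end{aligned}
$$

**Claim 9.4.** *Let $j$ be a cluster of class $i$, let $z\in\mathbb R^N$ be fixed and supported on class $c$, and let $t\notin\{i,c\}$. Then $e_j^T\overline MG_t\overline Mz$ depends only on blocks $(i,t)$, $(t,t)$, and $(t,c)$, and*

$$
\|\chi_t\,e_j^T(\overline MG_t\overline M-M)z\|_{L^2}\lesssim\|M^+Mz\|+\sqrt k\,w_j\|z\| .
$$

*Proof.* The matrix $G_t$ is supported on class $t$ in both indices, which gives the first assertion. The three blocks are distinct, hence independent. Expand the error as

$$
e_j^T(MG_tM-M)z+e_j^TEG_tMz+e_j^TMG_tEz+e_j^TEG_tEz ,
$$

and multiply by $\chi_t$. By Claim 9.3, the first term has $L^2$ norm $\lesssim\sqrt{\lambda_j}\|z\|$.

Now condition on block $(t,t)$ with $\chi_t=1$. Each of the other terms is a sum of uncorrelated centered variables. Their $L^2$ norms are at most, respectively,

$$
\|G_tMz\|\le12\|M^+Mz\|,\qquad\|e_j^TMG_t\|\|z\|\le12\sqrt{\lambda_j}\|z\|,\qquad\|G_t\|_F\|z\|\lesssim\sqrt{k/m}\,\|z\| .
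$$

Here we used $M=MM^+M=UU^TM$. Finally, $\lambda_j+k/m\le2kw_j^2$. □

*Proof of Theorem 6.1.* We have $\hat u=(MG_1)^Tu+G_1^T\xi$, with $\xi$ independent of $G_1$. Claims 9.1 and 9.3 and the hypothesis $n\ge k$ give

$$
\|\chi_1\hat u\|_{L^2}\lesssim\|u\|+\nu\sqrt k/\sigma\lesssim\kappa_M\|a\|/\tau. \tag{9.4}
$$

Let $a^\circ=W^T\hat u=M(\hat u,0)$ and $y_j=M^+We_j$. By Claim 9.1, $My_j=We_j$ and $W=WUU^T$. Hence $\|y_j\|\le\kappa_W\tau\sqrt{\lambda_j}/\sigma$, and

$$
a_j^\circ-a_j=u^T(MG_1M-M)y_j+\xi^TG_1My_j .
$$

Claims 9.3 and 9.1 now give

$$
\|\chi_1(a^\circ_j-a_j)\|_{L^2}\lesssim\nu\|y_j\|\le\kappa_W\kappa_M\sqrt{\lambda_j/n}\,\|a\|\lesssim\varepsilon_1w_j\|a\|. \tag{9.5}
$$

In particular, $\|\chi_1a^\circ\|_{L^2}\lesssim(1+\varepsilon_1)\|a\|$.

The vector $M^+a^\circ$ is the shortest solution of $Mz=a^\circ$, and $((W^T)^+a^\circ,0)$ is another solution. Therefore

$$
\|M^+a^\circ\|\le\|a^\circ\|/\max(\sigma,\tau)\le\varepsilon_3w_j\|a^\circ\| .
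$$

Condition on the query and on block $(1,1)$. This fixes $z=(\hat u,0)$, which is supported on class 1, and leaves blocks $(i,s)$, $(s,s)$, and $(s,1)$ untouched. Apply Claim 9.4 and then average, using (9.4):

$$
\|\chi_1\chi_s(\hat a_j-a_j^\circ)\|_{L^2}\lesssim\big((1+\varepsilon_1)\varepsilon_3+\varepsilon_2\big)w_j\|a\| .
$$

Since $\varepsilon_3\le1$, this and (9.5) yield $\|\chi_1\chi_s(\hat a_j-a_j)\|_{L^2}\le\alpha_j$ for a suitable $C$.

Next let $P^c=Sp^c=M(0,p^c)$. Nonnegativity gives $\|M^+P^c\|\le\|P^c\|/\sigma\le\|P\|/\sigma$. By Claim 9.4, after enlarging $C$,

$$
\|\chi_t(\hat P_j^c-P_j^c)\|_{L^2}\le\beta_j/5,\qquad t=t(i,c).
$$

Every block on which this variable depends has $t$ as one of its indices. No block on which $\chi_1\chi_s(\hat a_j-a_j)$ depends does so. The two variables are thus independent, and the $L^2$ norm of their product is at most $\alpha_j\beta_j/5$. Finally,

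$$
\hat P_j\hat a_j-P_ja_j=P_j(\hat a_j-a_j)+\sum_ca_j(\hat P^c_j-P^c_j)+\sum_c(\hat a_j-a_j)(\hat P_j^c-P_j^c).
$$

Sum over $j\in\mathrm{CS}(x)$ and apply Minkowski's inequality. The resulting bounds hold for every balanced labeling, so they hold after averaging over labelings. □

**Upper Bound for PSP.**

*Proof of Theorem 6.3.* Let $E_W=\overline W-W$, and let $\mathcal G$ be the event that $\|E\|\le\eta$ and $\|E_W\|\le C_1\sqrt m$. We work on $\mathcal G$. Put

$$
G=\overline M_{2k}^{\,+},\qquad \Pi=I-\overline MG,\qquad \Pi'=I-G\overline M,\qquad \hat u=G^T(0,\overline q).
$$

Then $\|G\|\le2/\sigma$ and $\|GM\|\le2$. Substituting $M=\overline M-E$ gives

$$
MGM-M=-E+E\Pi'+\Pi E-\Pi\overline M\Pi'+EGE .
$$

Multiply by $U^T$ on the left and $Y$ on the right. By (F4), each of the last four terms then has norm $\lesssim N/\sigma$.

Let $T=M^+W$. It has rank $k$ and norm at most $\kappa_W\tau/\sigma$, and its columns lie in the column space of $Y$. We have

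$$
(W^T\hat u-a)^T=u^T(MGM-M)T+\xi^TGMT .
$$

Since $\|u^TET\|_{L^2}\le\|u\|\|T\|_F$, Claim 9.1 gives

$$
\|W^T\hat u-a\|_{\mathcal G}\lesssim\nu\|T\|_F+\frac N\sigma\|u\|\|T\|\lesssim\Big(\varepsilon_1+\frac{\kappa_W\kappa_MN}{\sigma^2}\Big)\|a\|. \tag{9.6}
$$

Similarly, $\hat u-u=-\Pi u-G^TE^Tu+G^T\xi$ gives

$$
\|\hat u-u\|_{\mathcal G}\lesssim\Big(\frac{\sqrt N}\sigma+\sqrt{\frac kn}\Big)\frac{\kappa_M\|a\|}\tau. \tag{9.7}
$$

Let $Q$ and $\hat Q$ project onto the row spaces of $W$ and $\overline W_k$. They have equal rank, so (F4) gives $\|\hat Q-Q\|=\|(I-\hat Q)Q\|\lesssim\sqrt m/\tau$. Since $a_{\mathrm{PSP}}=\hat Q\overline W^T\hat u$ and $Qa=a$,

$$
a_{\mathrm{PSP}}-a=\hat Q(W^T\hat u-a)+(\hat Q-Q)a+QE_W^Tu+(\hat Q-Q)E_W^Tu+\hat QE_W^T(\hat u-u).
$$

We bound each term in $\|\cdot\|_{\mathcal G}$, relative to $\|a\|$ and up to constants. The first is covered by (9.6), and the second contributes $\sqrt m/\tau$. The third contributes $\varepsilon_2$, because $\|QE_W^Tu\|_{L^2}\le\sqrt k\|u\|$. The fourth contributes $\kappa_Mm/\tau^2$. By (9.7) and $\tau\ge\sqrt m$, the fifth contributes

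$$
\frac{\kappa_M\sqrt{mN}}{\tau\sigma}+\varepsilon_1\le\frac{\kappa_Mm}{\tau^2}+\frac{\kappa_MN}{\sigma^2}+\varepsilon_1 .
$$

Adding these bounds proves the theorem. □
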